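# WHAT THE AUDIT REVEALS: A SHARP THRESHOLD FOR LABEL RECOVERY FROM PER-NODE UNLEARNING REPORTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A per-node audit of graph unlearning measures how much of each user's label the rest of the graph fails to explain. Its report names no label. We ask whether the report is safe to publish, and answer in a two-community block model of large average degree. In this model the report is independent of every individual label, and the graph alone permits no recovery when its signal strength $\lambda$ is at most one. Suppose the audit scores are published with Gaussian noise of $\sigma^2$ times their own variance. We prove that the graph and the report together reveal the labels better than chance, up to a global sign, if and only if

$$\lambda^2>\frac{\sigma^2(\sigma^4-2)}{(\sigma^2+2)(\sigma^2+1)^2}.$$

Noise with $\sigma^2<\sqrt2$ therefore fails however weak the homophily is. For coarser reports, such as pass/fail verdicts, we give an efficient attack with an explicit success condition. It needs a polynomially vanishing fraction of known labels, and it uses neither a model nor the target's own entry. An accurate list of the best-explained fifth of the users is enough at every signal strength.

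## 1 INTRODUCTION

A learner on a graph predicts a node's label partly from its neighbors and stores the remainder in its weights. Anonymous (2027) shows that this remainder, the *leave-one-out residual*, controls two privacy risks. A large residual makes the node's membership detectable. A small one means that its label survives deletion. Since exposure varies widely between users, that work recommends reporting audit results for each node separately.

A per-node report is itself a release of data. Anonymous (2027) publishes no user identifiers, but an operator following the recommendation would hold a table of users and verdicts, and might share it with a regulator or the public. We ask what that table reveals.

At first sight it reveals no label. It says that Alice resembles her friends and that Bob does not, without saying what either of them is. Flipping all labels leaves it unchanged, so under a symmetric prior the whole table is independent of Alice's label. Yet each entry constrains the *relative* labels in one neighborhood, and neighborhoods overlap. If $\mathbf A$ is the adjacency matrix and $c_v=y_v(\mathbf Ay)_v$ is the exact agreement count of node $v$, then the label vector $y$ lies in the kernel of $\mathbf A-\operatorname{diag}(c)$. Real audits are noisy and coarse, which destroys this identity. The question is whether weak local constraints still combine into global information. We show that they do, above an explicit threshold.

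**Contributions.**

1. **An attack on per-node reports.** Three moments of the reporting rule determine a number $\Theta$. When $\Theta>1$, a local algorithm turns a vanishing fraction of known labels into a constant advantage on the others (Theorem 1).
2. **A sharp threshold for noisy scores.** For scores with Gaussian noise, recovery is possible with no known labels when $\Theta>1$. It is impossible for every attacker when $\Theta\le1$ (Theorem 2).
3. **Consequences for concrete audits.** We evaluate $\Theta$ for membership pass lists, reconstruction verdicts and partial audits. Each can leak on graphs that reveal nothing by themselves (Section 4).

## 2 RELATED WORKS

**Leakage from privacy measurements.** Redberg & Wang (2021) observe that per-instance privacy losses are sensitive, show that an exact loss can disclose a protected count, and design private ways to publish such losses. Aggarwal et al. (2021) recover labels from the log-loss of predictions chosen by the attacker. Dinur & Nissim (2003) reconstruct a database from noisy linear queries with known coefficients. Our attacker chooses no queries, and each linear statistic reaches it multiplied by a secret sign.

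**Recovery in block models.** With two symmetric communities, recovery from the graph is possible exactly above the Kesten–Stigum threshold $\lambda^2=1$ (Decelle et al., 2011; Massoulié, 2014; Mossel et al., 2015; 2018). A vanishing fraction of revealed labels does not move it (Kanade et al., 2016). Side information has been studied in the form of noisy labels (Mossel & Xu, 2016), covariates (Deshpande et al., 2018; Lu & Sen, 2023) and independent edge measurements (Abbe et al., 2014). An audit entry differs from all three, since it depends jointly on a node's label and on all its edges.

**Thresholds for sign-invariant observations.** The closest formula is that of Mondelli & Montanari (2019) for phase retrieval. At one measurement per unknown it reads $\beta=1$ in the notation below, which is the formal case $\alpha=\lambda=0$ of our threshold. Liu et al. (2021) treat a broad class of planted models with locally tree-like factor graphs. Ours is not tree-like, because the entries of adjacent nodes both involve both labels. Our attack adapts linearized belief propagation (Krzakala et al., 2013) and the moment method of Kesten & Stigum (1966). Our converse uses the two-replica second-moment idea (Gerschenfeld & Montanari, 2007; Banks et al., 2016).

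**Gap.** To our knowledge, no earlier result determines when residuals, or any noisy measure of local homophily, disclose the labels behind them.

## 3 THEORETICAL ANALYSIS

We first reduce the audit to one statistic per node, then state the attack and its converse. Proofs are in Appendix A.

### 3.1 Preliminaries and threat model

**Data.** The $n$ nodes have i.i.d. uniform labels $y_v\in\{\pm1\}$. Given the labels, each pair is joined independently with probability $\frac Dn(1+\gamma y_uy_v)$. The *signal strength* $\lambda:=\gamma\sqrt D\ge0$ is fixed, the mean degree $D$ is a large constant, and $n\to\infty$. The *agreement score* of $v$ is

$$Z_v:=D^{-1/2}\sum_{u\sim v}y_uy_v .$$

It is approximately $\mathcal N(\lambda,1)$.

**Learner.** We use the ridge learner of Anonymous (2027), with penalty $\tau>0$ and all nodes labeled. The representation of $v$ consists of the one-hop aggregate $D^{-1/2}\sum_{u\sim v}y_u$ and a one-hot encoding of $v$. The first part is a structural channel with noiseless features. The second lets the model memorize.

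**Proposition 1 (The audit measures agreement).** *As $n\to\infty$, the leverage $h_v$ and the unexplained share $s_v=y_vr_v$, where $r_v$ is the leave-one-out residual, satisfy*

$$h_v=\frac1{1+\tau}+o_{\mathbb P}(1),\qquad s_v=1-\frac{\lambda}{1+\lambda^2}Z_v+o_{\mathbb P}(1).$$

Membership advantage and reconstruction accuracy are functions of $(h_v,s_v)$ (Anonymous, 2027, Lemmas 1–3). In the limit, both audits therefore report on $Z_v$.

**Definition 1 (Report).** A *report* is a vector $t_v=\psi(Z_v+\sigma N_v)$, where $\sigma>0$, the $N_v$ are independent standard Gaussians, and $\psi$ is a measurable rule that may use fresh randomness at each node. The *score report* has $\psi=\mathrm{id}$. We write $\rho:=1/(1+\sigma^2)$.

The noise may be the auditor's estimation error or a deliberate defense.

**Reconstruction game.** The attacker knows the parameters and sees the unlabeled graph $G$ and the report $t$. It also knows the labels of a set $R$ of *seeds*, which contains each node independently with probability $\delta_n\to0$. It sees no features and no model, and it outputs $\hat y\in\{\pm1\}^n$. We measure

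$$a_{\rm rec}:=\mathbb P[\hat y_v=y_v],\qquad \mathrm{ov}:=\mathbb E\big[(\langle\hat y,y\rangle/n)^2\big].$$

Without seeds the global sign is unidentifiable, and only $\mathrm{ov}$ is meaningful.

### 3.2 An attack on general reports

Let $g,N$ be independent standard Gaussians and let $t=\psi(\lambda+g+\sigma N)$. Define

$$a(t):=\mathbb E[g\mid t],\quad b(t):=\mathbb E[g^2-1\mid t],\qquad \alpha:=\mathbb Ea^2,\quad\beta:=\mathbb Eb^2,\quad\kappa:=\mathbb E\,ab .$$

Then $\alpha\le\rho<1$, and $\alpha>0$ for every nonconstant monotone rule. The *leakage number* of the report is

$$\Theta:=\alpha(2-\alpha)+\beta-\lambda^2+\frac{2(\lambda+\kappa)^2}{1-\alpha}.\tag{1}$$

An empty report has $\Theta=\lambda^2$, the Kesten–Stigum parameter.

**Theorem 1 (Report attack).** *Suppose $\alpha>0$ and $\Theta>1$. There are $c>0$ and $D_0$ such that for every $D\ge D_0$ there is $\xi>0$ with the following property. If $\delta_n\ge n^{-\xi}$, a polynomial-time attack achieves*

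$$\liminf_{n\to\infty}a_{\rm rec}\ge\tfrac12+c .$$

*Its guess for $y_v$ does not use $t_v$.*

The entry $t_u$ has two effects. It shifts the mean of the sign $y_uy_w$ on each edge at $u$ by about $a(t_u)/\sqrt D$, which is the same order as the homophily $\gamma$. It also shifts the joint moment of two such edges at order $1/D$, through $b(t_u)$. The attack tracks both effects by carrying each seed's label along its path to the target and multiplying, at each intermediate node, by

$$T(t):=\begin{pmatrix}\lambda+a(t)&1\\ \lambda a(t)+b(t)&a(t)\end{pmatrix}.\tag{2}$$

When $\Theta>1$, the signal grows faster with path length than the noise does. Since $t_v$ is unused, withholding one's own entry gives no protection against this attack.

**Corollary 1 (Leakage below Kesten–Stigum).** *Theorem 1 applies to every report with $\alpha>0$ and $\lambda^2+\alpha^2>1$.*

### 3.3 The sharp threshold for noisy scores

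For the score report, $\alpha=\rho$, $\beta=2\rho^2$ and $\kappa=0$. Hence

$$\Theta=2\rho+\rho^2+\lambda^2\,\frac{1+\rho}{1-\rho},\qquad \Theta>1\iff\lambda^2>\frac{\sigma^2(\sigma^4-2)}{(\sigma^2+2)(\sigma^2+1)^2}.\tag{3}$$

**Theorem 2 (Sharp threshold).** *Consider the score report.*

*(i) If $\Theta\le1$, then for every seed rate $\delta_n\to0$, with suprema over all attackers,*

$$\lim_{D\to\infty}\limsup_{n\to\infty}\ \sup a_{\rm rec}=\tfrac12,\qquad\lim_{D\to\infty}\limsup_{n\to\infty}\ \sup\mathrm{ov}=0 .$$

*(ii) If $\Theta>1$, there is $c>0$ such that, for all large $D$, an attacker with no seeds achieves $\liminf_n\mathrm{ov}\ge c$.*

For noisy scores, the efficient attack of Theorem 1 thus reaches the information-theoretic threshold. By data processing, noise that satisfies (i) also protects every rule $\psi$ applied afterwards. The required variance $\sigma^2$ is $\sqrt2$ at $\lambda=0$, and it grows like $4/(1-\lambda^2)$ as $\lambda\uparrow1$.

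## 4 THE THRESHOLD ON CONCRETE REPORTS

Consider a one-bit verdict $t_v=\mathbf 1\{Z_v+\sigma N_v>\lambda+\theta\sqrt{1+\sigma^2}\}$. Let $\varphi$ be the standard Gaussian density and $p=\mathbb P[g>\theta]$ the flagged fraction. Then

$$\alpha=\frac{\rho\,\varphi(\theta)^2}{p(1-p)},\qquad\kappa=\sqrt\rho\,\theta\alpha,\qquad\beta=\rho\,\theta^2\alpha .\tag{4}$$

Table 1 evaluates (1) for several reports. These are evaluations of a formula; we ran no experiments.

| Published information | Parameters | $\Theta>1$ when |
|---|---|---|
| The best-explained 20% (a membership pass list) | $\theta\approx0.84$ | every $\lambda$ |
| The better-explained half | $\theta=0$ | $\lambda>0.18$ |
| Whether reconstruction succeeded | $\theta=-\lambda$ | $\lambda>0.69$ |
| The worst-explained 20% | $\theta\approx-0.84$ | $\lambda<0.33$ or $\lambda>0.78$ |
| Scores of a random fraction $p>2-\sqrt3$ of users | $(\alpha,\beta,\kappa)=(p,2p,0)$ | every $\lambda$ |

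Table 1: Sufficient conditions in the limit $\sigma\to0$, rounded conservatively. For each listed $\lambda$, Theorem 1 applies at all sufficiently small $\sigma$.

The first row has the size of the pass band that Anonymous (2027) finds on Pokec-n. Its leakage number exceeds $1.75$ for every $\lambda$. In our model, announcing which users the learner barely memorized exposes labels throughout the graph.

## 5 CONCLUSION

A report can be independent of each label and still reveal the partition of the users. For noisy audit scores we located the transition exactly, and for coarser reports we gave an explicit condition under which an efficient attack succeeds. The results concern a block model of large degree, and Appendix A.7 lists what they leave open. **A per-node audit report needs a privacy analysis of its own before it is shared.**

## 6 AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

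## A THEORY: PROOFS AND EXTENDED DISCUSSION

Put $\omega:=D^{-1/2}$. Constants $c,C>0$ may depend on $\lambda,\sigma,\psi$, but not on $n$, $D$ or $\delta=\delta_n$. The function clip projects onto $[-1,1]$.

### A.1 Local structure and the residual

The *broadcast tree* has $\mathrm{Pois}(D)$ offspring and a uniform root label. Its edge signs $e_u:=y_uy_{\mathrm{parent}(u)}$ are i.i.d. with mean $\gamma$. We use Proposition 4.2 of Mossel et al. (2015): the labeled ball of radius $\lfloor\log n/(10\log(4D))\rfloor$ around a fixed node can be coupled to equal that of the broadcast tree with probability tending to one.

The root's score $S$ is compound Poisson, with mean $\lambda$, variance $1$ and fourth central moment $3+1/D$. It tends to $\mathcal N(\lambda,1)$ as $D\to\infty$. Scores of two fixed nodes are asymptotically independent and have bounded moments, so $n^{-1}\sum_vZ_v^j\to\mathbb ES^j$ in probability for each $j$.

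*Proof of Proposition 1.* Without example $v$, the weight on its one-hot coordinate is zero. Minimizing over the other one-hot weights leaves a scalar ridge problem with penalty $1+\tau$. Its solution is

$$w=\frac{\sum_{u\ne v}Z_u}{1+\tau+\sum_{u\ne v}Z_u^2}\longrightarrow\frac\lambda{1+\lambda^2},$$

and $s_v=1-wZ_v$. The Gram matrix is the identity plus a rank-one term, so Sherman–Morrison gives

$$h_v=1-\frac\tau{1+\tau}\Big(1-\frac{Z_v^2}{1+\tau+\sum_uZ_u^2}\Big).\qquad\square$$

### A.2 The transfer operator

On complex $2\times2$ matrices define $\mathcal L(J):=\mathbb E[TJT^\top]$, with $T=T(t)$ from (2). Let $\Lambda$ be its spectral radius.

Write $m^0,m^1$ for the columns of $J$, and put $m^\star:=\lambda m^0+m^1$. Let $T_0,T_1,T_2$ denote $\mathbb ET$, $\mathbb E[aT]$, $\mathbb E[bT]$. The columns of $\mathcal L(J)$ are then

$$T_1m^0+T_0m^\star\qquad\text{and}\qquad T_2m^0+T_1m^\star.\tag{5}$$

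**Lemma 1 (Instability).** *If $\Theta>1$, then $\Lambda>1$. Every eigenmatrix whose eigenvalue has modulus greater than one has $m^0\ne0$ and $m^\star\ne0$.*

*Proof.* The operator preserves real symmetric matrices. On these, use the coordinates

$$X=J_{11},\qquad Y=\lambda J_{11}+J_{12},\qquad W=\lambda^2J_{11}+2\lambda J_{12}+J_{22}.$$

This change of coordinates has determinant one. Since $\mathbb Ea=\mathbb Eb=0$, the $11$, $12$ and $22$ entries of $\mathcal L(J)$ are $\alpha X+W$, $\kappa X+\alpha Y$ and $\beta X+2\kappa Y+\alpha W$. On this subspace, therefore,

$$\det(\mathrm{Id}-\mathcal L)=\det\begin{pmatrix}1-\alpha&0&-1\\-(\lambda+\kappa)&1-\alpha&0\\\lambda^2-\beta&-2(\lambda+\kappa)&1-\alpha\end{pmatrix}=(1-\alpha)(1-\Theta).$$

The monic characteristic polynomial is negative at $1$, so it has a real root above $1$.

The matrix $T_1$ is lower triangular with both diagonal entries equal to $\alpha<1$. If $m^\star=0$, the first column of (5) forces $m^0=0$, and so $J=0$. If $m^0=0$, then $m^\star=m^1$ and the second column forces $m^1=0$. □

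### A.3 Proof of Theorem 1

The attacker may quantize $(a(t),b(t))$. Along finer quantizations, $\alpha,\beta,\kappa$ converge by $L^2$ martingale convergence. We may thus assume that $\psi$ takes finitely many values, so that $T$ is bounded.

On the broadcast tree with root $v$, define messages in $\mathbb C^2$ at non-root nodes by

$$M_u^{(0)}=\delta^{-1}\mathbf 1\{u\in R\}\,y_u\,\chi(t_u),\qquad M_u^{(k+1)}=T(t_u)\,\omega\sum_{w\text{ child of }u}M_w^{(k)}.$$

**Lemma 2 (Signal and noise).** *For large $D$, one can choose the function $\chi$, a depth $k\le C(1+\log(1/\delta))$ and a real-linear functional $\ell_k$ such that*

$$H:=\omega\sum_{w\text{ child of }v}\ell_k(M_w^{(k)})$$

*satisfies $\mathbb E[y_vH]\ge c$, $\ |\mathrm{Cov}(Z_v,y_vH)|\ge c$ and $\mathbb EH^2\le C$.*

*Proof.* For bounded $f$, put $\langle f\rangle(s):=\mathbb Ef(\psi(S+s+\sigma N))$. Because $\sigma>0$, each derivative of $\langle f\rangle$ is bounded uniformly in $D$. By weak convergence of $S$ and Gaussian integration by parts, its derivatives of orders $0,1,2$ at zero tend to $\mathbb Ef$, $\mathbb E[af]$, $\mathbb E[bf]$ as $D\to\infty$. For a sign $e$ of mean $\gamma$, put

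$$\partial f:=\sqrt D\;\mathbb E[e\,f(\omega e)]=\frac{f(\omega)-f(-\omega)}{2\omega}+\lambda\,\frac{f(\omega)+f(-\omega)}2 .$$

*First moment.* For $s=\pm\omega$, let $m_k(s):=\mathbb E[y_uM_u^{(k)}\mid\omega e_u=s]$. Extend it affinely as $m_k(s)=J_k(1,s)^\top$. Given $e_w$, the vector $y_wM_w^{(k)}$ is independent of $e_u$, of the sibling subtrees and of the noise at the parent $u$. The Mecke formula for Poisson sums gives

$$m_{k+1}(s)=\partial_{s'}\big[\langle T\rangle(s+s')\,m_k(s')\big].$$

Hence $J_{k+1}=\mathcal L_D(J_k)$ for a linear map $\mathcal L_D$. Taylor expansion and (5) show that $\mathcal L_D\to\mathcal L$ as $D\to\infty$.

Take an eigenvalue $\Lambda_D$ of $\mathcal L_D$ of largest modulus, with a unit eigenmatrix $J=(m^0,m^1)$. Then $|\Lambda_D|\to\Lambda$. By Lemma 1 and compactness, $\|m^0\|,\|m^\star\|\ge c$ for large $D$.

Write $\langle a\rangle(s)=a^0+sa^1$ at $s=\pm\omega$, so that $a^1\to\alpha>0$. The uniformly bounded choice

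$$\chi(t):=m^0+m^1\,\frac{a(t)-a^0}{a^1}$$

gives $J_0=J$, and therefore $J_k=\Lambda_D^kJ$.

*Second moment.* Let $\Sigma_k(s):=\mathbb E[M_u^{(k)}M_u^{(k)*}\mid\omega e_u=s]$. Separating equal and distinct children gives

$$\Sigma_{k+1}(s)=\mathbb E_e\big\langle T\,\Sigma_k(\omega e)\,T^\top\big\rangle(s+\omega e)+\partial_{s'}\partial_{s''}\big\langle T\,m_k(s')m_k(s'')^*\,T^\top\big\rangle(s+s'+s'').$$

By the derivative bounds, the second term has norm at most $C|\Lambda_D|^{2k}$.

The first term is a linear map of the pair $(\Sigma_k(\omega),\Sigma_k(-\omega))$. As $D\to\infty$ it converges to the map that replaces both components by $\mathcal L$ of their average, and this limit has spectral radius $\Lambda$. Fix $\Lambda<\Lambda_1<\Lambda_2<\Lambda^2$. For some $j_0$, the $j_0$-th power of the limit has norm below $\Lambda_1^{j_0}$, and the same then holds for large $D$. So all $j$-th powers have norm at most $C\Lambda_1^j$, uniformly in large $D$. Since $|\Lambda_D|^2\ge\Lambda_2$,

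$$\|\Sigma_k\|\le C\Lambda_1^k/\delta+C\sum_{j<k}\Lambda_1^{k-1-j}|\Lambda_D|^{2j}\le C|\Lambda_D|^{2k}\big(1+(\Lambda_1/\Lambda_2)^k/\delta\big).$$

Choose the least $k$ with $(\Lambda_1/\Lambda_2)^k\le\delta$.

*The root.* Choose a unit real-linear functional $\ell$ with $\ell(m^\star)\ge c$ and $|\ell(m^0)|\ge c$. The normalized sum or difference of the two unit directions provides one. Set $\ell_k(M):=\ell(\Lambda_D^{-k}M)$. The compound Poisson moment formulas give

$$\mathbb E[y_vH]=\ell(m^\star),\qquad\mathrm{Cov}(Z_v,y_vH)=\ell(m^0+\omega\gamma m^1),\qquad\mathrm{Var}(y_vH)\le C.\qquad\square$$

*Proof of Theorem 1.* Output a random sign with mean $\mathrm{clip}(H/K)$. Since $|x-\mathrm{clip}(x)|\le x^2$, we have $\mathbb E[y_v\hat y_v]\ge c/K-C/K^2$. This is a positive constant for $K=2C/c$.

On $G$, run the same computation if the ball of radius $k+1$ is a tree, and guess at random otherwise. The law of the outcome depends only on the labeled ball of radius $k+2$. If $\delta\ge n^{-\xi}$ with $\xi=\xi(D)$ small, this radius is covered by the coupling of Appendix A.1. □

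### A.4 A two-replica inequality

In this subsection and the next, $\psi=\mathrm{id}$. We write $o_n(1)$ for terms that vanish as $n\to\infty$, and $o(1)$ for terms that vanish as $n\to\infty$ and then $D\to\infty$.

Let $P$ be the law of the attacker's view $\mathcal V=(G,t,R,y_R)$. Under the reference law $Q$ the components are independent: $G$ is Erdős–Rényi with edge probability $D/n$, the $t_v$ are i.i.d. from $\nu:=\mathcal N(\lambda,1+\sigma^2)$, and the seeds carry uniform signs.

Draw $y'$ from the posterior of $y$ given $\mathcal V$, conditionally independently of $y$. Then $(y',\mathcal V)$ and $(y,\mathcal V)$ have the same law. Put

$$x_v:=y_vy_v',\qquad q:=\frac1n\sum_vx_v,\qquad p_x:=\frac{1+xq}2,\qquad I(q):=\sum_{x=\pm1}p_x\log(1+xq).$$

**Proposition 2 (Divergence requires overlap).** *For every $\delta_n\to0$, including $\delta_n=0$,*

$$\frac1n\mathrm{KL}(P\|Q)\le\mathbb E\,\Psi(q)+o(1),\qquad\Psi(q):=\frac{\lambda^2q^2}2\,\frac{1+\rho}{1-\rho}-\sum_xp_x\log(1-\rho xq)-I(q).$$

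We construct a test function for the variational formula for relative entropy.

**Integrating out the report.** Let $Z_v'$ be the score under $y'$, and put

$$A_v:=\frac{Z_v+Z'_v}2-\lambda=\omega\!\!\sum_{u\sim v,\ x_u=x_v}\!\!y_uy_v-\lambda,\qquad B_v:=\frac{Z_v-Z_v'}2=\omega\!\!\sum_{u\sim v,\ x_u\ne x_v}\!\!y_uy_v .$$

Let $f(\cdot,z)$ be the density of $\mathcal N(z,\sigma^2)$ with respect to $\nu$. A Gaussian integral gives $\int f(t,Z_v)f(t,Z'_v)\,d\nu(t)=e^{F(A_v,B_v)}$, where

$$F(A,B):=-\tfrac12\log(1-\rho^2)+rA^2-\frac\rho{1-\rho}B^2,\qquad r:=\frac\rho{1+\rho}<\frac12 .$$

For independent $A\sim\mathcal N(0,p_x)$ and $B\sim\mathcal N(0,1-p_x)$, a second Gaussian integral gives

$$\mathbb Ee^{F(A,B)}=(1-\rho xq)^{-1}.\tag{6}$$

**Blocks and classes.** The value of $x_v$ splits the nodes into two *blocks*, and $(x_v,y_v)$ splits them into four *classes*. A block is *large* if $p_x\ge\varepsilon:=D^{-1/10}$, and *small* otherwise.

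Let $\hat A_v,\hat B_v$ be $A_v,B_v$ minus their class averages. In a large block $x$, write the class averages of $A_v+\lambda$ as $z_x+w_x$ for $y_v=1$ and $z_x-w_x$ for $y_v=-1$. Set

$$\mathcal E:=\sum_{x\text{ large}}\big(z_x^2/4+w_x^2/2\big).$$

**A typical event.** Let $e(U,U')$ count ordered adjacent pairs in $U\times U'$. Let $\mathcal G$ be the event that:

- (G1) $|\sum y_v|$, $|\sum y'_v|$ and $|\sum A_v|$ are at most $n^{2/3}$;
- (G2) $\sum_v(A_v^4+B_v^4)\le10n$;
- (G3) $\big|e(U,U')-D|U||U'|/n\big|\le C\sqrt D\,n$ for all node sets $U,U'$.

Then $\mathbb P[\mathcal G]\to1$. Condition (G1) follows from Chebyshev's inequality and (G2) from Appendix A.1, each applied to both $y$ and $y'$. For (G3), given $y$, the count has mean within $\lambda\sqrt Dn+2D$ of $D|U||U'|/n$ and variance at most $4Dn$. For large $C$, Bernstein's inequality bounds each failure probability by $5^{-n}$, and there are $4^n$ pairs of sets.

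For a fixed truncation level $K\ge1$, define

$$\Xi:=\mathbf 1_{\mathcal G}\Big[n\mathcal E+\sum_v\Big(\min\{F(\hat A_v,\hat B_v),K\}+\log(1-\rho x_vq)\Big)\Big].$$

**Lemma 3 (Exponential moment).** *Uniformly in $y,y'$, an Erdős–Rényi graph satisfies $\mathbb E_Ge^\Xi\le e^{o(1)n}$.*

*Proof.* It suffices to bound $\mathbb E_G[\mathbf 1_{\mathcal G}e^\Xi]$. We may assume that $y,y'$ satisfy (G1), so a class $i$ in block $x$ has size $n_i=np_x/2+O(n^{2/3})$.

Place $\mathrm{Pois}\big(\frac D{2(n-D)}\big)$ undirected edges independently on each ordered pair of nodes, loops included. Conditioned on being simple, this multigraph is the Erdős–Rényi graph. It is simple with probability bounded below for fixed $D$, so we may work with the multigraph.

Let $\mathbf N$ be its ten edge counts within and between classes. These are independent Poisson variables. Only polynomially many values of $\mathbf N$ are compatible with (G3), and $\mathcal E$ is a function of $\mathbf N$. Fix one such value.

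*Probability of the counts.* In a large block $x$, let $N^{++},N^{--},N^{+-}$ count the edges within and between its two classes. Up to a factor $1+o_n(1)$, their means are $\mu,\mu,2\mu$ with $\mu=Dnp_x^2/8$. Up to an additive $o_n(1)$,

$$z_x=\frac{2\omega}{np_x}(N^{++}+N^{--}-N^{+-}),\qquad w_x=\frac{2\omega}{np_x}(N^{++}-N^{--}).$$

By (G3), each count is within a factor $1+O(\omega/\varepsilon^2)$ of its mean, and $z_x,w_x=O(1/\varepsilon)$. The two linear forms above are uncorrelated, so Bessel's inequality gives

$$\sum\frac{(N-\mathbb EN)^2}{2\,\mathbb EN}\ge n\Big(\frac{z_x^2}4+\frac{w_x^2}2-o_n(1)\Big),$$

where the sum runs over the three counts. Now apply $\mathbb P[\mathrm{Pois}(m)=j]\le\exp\big(-(j-m)^2/(2\max\{j,m\})\big)$. Since $\omega/\varepsilon^4\to0$, we obtain

$$\mathbb P[\mathbf N]\le e^{-n\mathcal E+o(1)n}.\tag{7}$$

*Degrees given the counts.* Given $\mathbf N$, all edge endpoints are independent and uniform in their classes. For each ordered pair of classes $(i,j)$, the degrees into $j$ of the nodes of $i$ are therefore multinomial. They have the law of independent Poisson variables with mean $\mu_{ij}=e(i,j)/n_i$, conditioned on their sum being $e(i,j)$. Each of these at most 16 conditioning events has probability at least $1/(3n)$. We may thus drop the conditioning at polynomial cost, while still centering each degree at $\mu_{ij}$.

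The pairs $(\hat A_v,\hat B_v)$ are now independent across nodes. In a large block, (G3) gives $\mu_{ij}/D=n_j/n+O(\omega/\varepsilon)$. Thus $\hat A_v$ and $\hat B_v$ are independent centered compound Poisson variables with jumps $\pm\omega$ and variances $p_{x_v}+o(1)$ and $1-p_{x_v}+o(1)$. They converge to Gaussians, uniformly over this compact range of variances.

The function $e^{\min\{F,K\}}$ is bounded and continuous. By (6), each node of a large block therefore contributes a factor of at most $1+o(1)$. A small block has at most $\varepsilon n$ nodes, each contributing at most $2e^K$. The product of all factors is at most $e^{o(1)n}$, and (7) cancels the term $n\mathcal E$. Summing over $\mathbf N$ proves the lemma. □

**Lemma 4 (Value of the test function).** *On $\mathcal G$,*

$$\frac1n\Big(\sum_vF(A_v,B_v)-\Xi\Big)\le\Psi(q)+I(q)-\frac{\lambda^2}2+\frac CK+o(1).$$

*Proof.* By (G2) and Jensen's inequality, removing the truncation changes $\Xi$ by at most $Cn/K$. Since $F$ is a constant plus a quadratic form,

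$$\sum_v\big(F(A_v,B_v)-F(\hat A_v,\hat B_v)\big)\le r\sum_in_i\bar A_i^2,$$

where $\bar A_i$ is the average of $A_v$ over class $i$. A small block contributes $O(n\sqrt\varepsilon)$ to the right side, by (G2). A large block contributes $n\big[rp_x((z_x-\lambda)^2+w_x^2)+o_n(1)\big]$. As $rp_xw_x^2\le w_x^2/2$, it remains to show that

$$\sum_{x\text{ large}}\Big(\frac{z_x^2}4-rp_x(z_x-\lambda)^2\Big)\ge\frac{\lambda^2}2-\frac{\lambda^2q^2}2\,\frac{1+\rho}{1-\rho}-o(1).\tag{8}$$

Suppose one block is small. Then (G1), (G2) and Hölder's inequality give $z_x=\lambda+o(1)$ in the other block, so the left side is at least $-o(1)$. Also $q^2=1-o(1)$, so (8) holds.

Suppose both blocks are large, and let $\zeta:=z_+-z_-$. By (G1), $z_+=\lambda+p_-\zeta+o_n(1)$ and $z_-=\lambda-p_+\zeta+o_n(1)$. Up to $o_n(1)$, the left side equals

$$\frac{\lambda^2}2-\frac{\lambda q\zeta}2+\zeta^2\Big(\frac{p_+^2+p_-^2}4-rp_+p_-\Big)\ \ge\ \frac{\lambda^2}2-\frac{\lambda q\zeta}2+\frac{\zeta^2}8\,\frac{1-\rho}{1+\rho}.$$

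Minimizing over $\zeta$ gives (8). □

*Proof of Proposition 2.* Let $\pi$ be the uniform law on labelings. Put $L_y:=dP(\cdot\mid y)/dQ$ and $L:=dP/dQ$. The law $P_2$ of $(y,y',\mathcal V)$ has density $L_yL_{y'}/L$ with respect to $Q_2:=\pi\otimes\pi\otimes Q$. Hence

$$\mathrm{KL}(P\|Q)=2\,\mathbb E\log L_y-\mathrm{KL}(P_2\|Q_2).\tag{9}$$

The graph contributes $n\big[\frac D2(\gamma^2/2+O(\gamma^4))+o_n(1)\big]$ to $\mathbb E\log L_y$, and the seeds contribute $\delta n\log2$. Therefore

$$\mathbb E\log L_y=n\big(\lambda^2/4+o(1)\big)+\mathbb E\sum_v\log f(t_v,Z_v).$$

Consider

$$\Gamma:=nI(q)+\Xi+\sum_v\big(\log f(t_v,Z_v)+\log f(t_v,Z'_v)-F(A_v,B_v)\big).$$

Under $Q_2$, integrate $e^\Gamma$ first over $t$, then over $G$ using Lemma 3, and then over the labels using $\mathbb E_{\pi\otimes\pi}e^{nI(q)}\le n+1$. The result is at most $e^{o(1)n}$. The Donsker–Varadhan inequality gives $\mathrm{KL}(P_2\|Q_2)\ge\mathbb E_{P_2}\Gamma-o(1)n$. When we substitute into (9), the $\log f$ terms cancel:

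$$\frac1n\mathrm{KL}(P\|Q)\le\frac{\lambda^2}2-\mathbb EI(q)+\frac1n\mathbb E\Big[\sum_vF(A_v,B_v)-\Xi\Big]+o(1).$$

The complement of $\mathcal G$ contributes $o_n(1)$, by Cauchy–Schwarz and the bounded fourth moments of the scores. Apply Lemma 4 on $\mathcal G$, and finally let $K\to\infty$. □

### A.5 Proof of Theorem 2

Expanding the logarithms and using (3) gives

$$\Psi(q)=\frac{\Theta-1}2q^2-\sum_{j\ge2}\frac{1-2j\rho^{2j-1}-(2j-1)\rho^{2j}}{2j(2j-1)}\,q^{2j}.\tag{10}$$

*Part (i).* If $\Theta\le1$, then $\rho<1/2$. Each numerator in the sum is then at least $1-(6j-1)4^{-j}\ge5/16$, so $\Psi(q)\le-q^4/40$. Relative entropy is nonnegative, so Proposition 2 gives $\mathbb Eq^4=o(1)$. For any attacker, Cauchy–Schwarz and exchangeability of the nodes give

$$|\mathbb E\,y_v\hat y_v|^2\le\mathbb E\big[\mathbb E[y_v\mid\mathcal V]^2\big]=\mathbb Eq,\qquad\mathrm{ov}^2\le\frac1{n^2}\sum_{u,v}\mathbb E\big[\mathbb E[y_uy_v\mid\mathcal V]^2\big]=\mathbb Eq^2 .$$

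Both bounds are $o(1)$.

*Part (ii).* We show that $\mathrm{KL}(P\|Q)\ge cn$ without seeds, by predicting entries of the report from other entries.

Erasing each entry independently with probability $\eta$ multiplies $\alpha,\beta,\kappa$ by $1-\eta$. Fix $\eta>0$ so small that the erased report still has $\Theta>1$. Give the nodes independent uniform times $U_u\in[0,1]$, and treat $t_u$ as erased when $U_u>1-\eta$. Temporarily add seeds at rate $n^{-\xi}$.

Apply Lemma 2 to the erased report. Split the children of the root by fair coins, which gives decompositions $H=H_1+H_2$ and $Z_v=S_1+S_2$. By Poisson thinning, the pairs $(S_i,y_vH_i)$ are i.i.d. The product $W:=H_1H_2=(y_vH_1)(y_vH_2)$ therefore satisfies

$$\big|\mathbb E[(t_v-\lambda)W]\big|=\tfrac12\,\big|\mathrm{Cov}(Z_v,y_vH)\big|\;\mathbb E[y_vH]\ge c,\qquad\mathbb EW^2\le C .$$

By Hölder's inequality, clipping $W$ at level $K$ changes the first expectation by at most $CK^{-1/2}$. Clip at a large constant, rescale, and transfer to $G$ by the coupling of Appendix A.1. This yields a statistic $\tilde W_v\in[-1,1]$ with $|\mathbb E[(t_v-\lambda)\tilde W_v]|\ge c$ for large $n$. The pair $(t_v,\tilde W_v)$ is independent of $U_v$.

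Let $\mathcal F_v$ be generated by the graph, the seeds, the times, the auxiliary coins and the entries $t_u$ with $U_u<U_v$. Then $\tilde W_v\mathbf 1\{U_v>1-\eta\}$ is $\mathcal F_v$-measurable, so

$$\mathbb E\big[\mathbb E[t_v-\lambda\mid\mathcal F_v]^2\big]\ge\eta^2c^2.$$

A law with mean $\lambda+m$ has relative entropy at least $\rho m^2/2$ with respect to $\nu$. The chain rule, taken in time order, gives

$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(t\mid G,R,y_R)\,\big\|\,\nu^{\otimes n}\big)=\sum_v\mathbb E\,\mathrm{KL}\big(\mathrm{law}(t_v\mid\mathcal F_v)\,\big\|\,\nu\big)\ge c'n .$$

Removing the seeds lowers the left side by the mutual information between $t$ and $y_R$ given $(G,R)$, which is at most $n^{1-\xi}\log2$. So the seedless view has $\mathrm{KL}(P\|Q)\ge(c'-o_n(1))n$, with $c'$ independent of $D$.

By (10), $\Psi(q)\le Cq^2$. Proposition 2 with $\delta_n=0$ now gives $\liminf_n\mathbb Eq^2\ge c$ for all large $D$. The attacker outputs the posterior sample $\hat y=y'$, for which $\mathrm{ov}=\mathbb Eq^2$. □

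### A.6 Report coefficients

*Proof of Corollary 1.* Two applications of Cauchy–Schwarz give

$$\beta\ge\frac{\kappa^2}\alpha,\qquad\frac{\kappa^2}\alpha+\frac{2(\lambda+\kappa)^2}{1-\alpha}\ge\frac{2\lambda^2}{1+\alpha}.$$

Hence $\Theta-1\ge\frac{1-\alpha}{1+\alpha}(\lambda^2+\alpha^2-1)$. □

For (3) and (4), let $\tilde g:=\sqrt\rho\,(g+\sigma N)$, which is standard Gaussian. Then $\mathbb E[g\mid\tilde g]=\sqrt\rho\,\tilde g$ and $\mathbb E[g^2-1\mid\tilde g]=\rho(\tilde g^2-1)$, which gives (3). Formula (4) follows from $\mathbb E[\tilde g;\tilde g>\theta]=\varphi(\theta)$ and $\mathbb E[\tilde g^2-1;\tilde g>\theta]=\theta\varphi(\theta)$.

### A.7 Extensions not proved here

**A converse for coarse reports.** For $\psi\ne\mathrm{id}$, we prove only that $\Theta>1$ suffices for an attack. A value $\Theta\le1$ does not certify safety, unless the underlying score report already satisfies Theorem 2(i).

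**Efficiency without seeds.** The seedless attacker samples from the posterior. We do not show that seedless recovery is possible in polynomial time.

**Small degree and noisy features.** The threshold is exact in the limit $D\to\infty$, for a one-hop learner with noiseless features. We do not compute it at fixed degree, for noisy features or for deeper networks. We also do not determine the optimal accuracy above the threshold.
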